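# STATE PRICE DENSITY ESTIMATION UNDER ARBITRARY STOCHASTIC VOLATILITY

Claude

*Autonomous unpublished manuscript*

We study the recovery of call prices and the state price density from noisy quotes in a stochastic volatility model of which only one thing is known: the correlation between price and volatility is at most $\rho<1$ in absolute value. The volatility may be rough, non-Markovian, discontinuous, unbounded or zero. We show that in every such model the pricing function is holomorphic in the log strike on a double sector of half-angle $\theta=\arctan\sqrt{1-\rho^2}$, and we prove a converse showing that this angle is exact. Exact asymptotic minimax risks follow. With $n$ quotes, noise variance $\varsigma^2$ and $0<\rho<1$, the risk for prices is $\varsigma^2\ln^2n/(6\pi\theta n)$. It is attained by least squares over log-normal mixtures with no lower bound on the component volatilities. For the state price density away from the money, the risk is an explicit multiple of $\ln^5n/n$.

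*Key words and phrases.* Analytic continuation, leverage, minimax risk, nonparametric mixture, state price density, stochastic volatility.

**1. Introduction.** This paper asks how accurately one cross section of option quotes determines the risk-neutral distribution. We work with undiscounted prices and normalize the forward price to one. A European call with maturity $T$ and log strike $k$ is then worth

$$c(k)=E(S_T-e^k)_+ .\tag{1.1}$$

By the identity of Breeden and Litzenberger (1978), the density of $\ln S_T$ is

$$h(k)=e^{-k}\{c''(k)-c'(k)\}.\tag{1.2}$$

The state price density at the strike $K$ is $h(\ln K)/K$, and we use the same name for $h$.

Since quotes are noisy, estimating $h$ means estimating the second derivative of a regression function. Kernel and shape-constrained methods [Aït-Sahalia and Lo (1998); Aït-Sahalia and Duarte (2003)] assume finitely many derivatives and converge at slow polynomial rates. Over Sobolev classes such rates cannot be avoided; see Lim and Zhang (2026) for sharp results. A second approach fits a mixture of Black–Scholes prices [Bondarenko (2003); Yuan (2009); Buehler et al. (2026)]. Yuan (2009) obtained squared errors of order $\ln^2n/n$ for prices and $\ln^4n/n$ for the density, provided that the truth is a mixture whose component volatilities stay above a known positive floor.

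The motivation for mixtures is that stochastic volatility makes the price conditionally log-normal [Hull and White (1987); Romano and Touzi (1997)]. But stochastic volatility supplies no floor. A floor forces the characteristic function of $\ln S_T$ to decay at a Gaussian rate, which already excludes the Heston model. Without a floor, log-normal mixtures are dense in all laws. It is therefore unclear whether nearly parametric rates come from stochastic volatility or only from the floor.

We show that they come from stochastic volatility. A mixture component with small variance describes a scenario in which the price had little opportunity to move, so it is unlikely to be centered far from the money. This alone makes every pricing function holomorphic on a fixed sector, with bounds that do not depend on the volatility process. Conversely, every suitably small and decaying holomorphic function on a wider sector is the difference of the pricing functions of two models with a prescribed nonzero correlation. Together these facts determine the minimax risks, constants included, over all stochastic volatility models with a given correlation.

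Analyticity of option prices is known for particular dynamics and has been used to study market completion [Davis and Obłój (2008); Alziary and Takáč (2017)]. At zero correlation it follows from the classical link between normal scale mixtures and Laplace transforms [Schoenberg (1938)], whose metric entropy was found by Gao, Li and Wellner (2010). We know of no earlier result for arbitrary correlated volatility. Exact minimax constants for functions *assumed* to be analytic in a strip are also classical; see Golubev, Levit and Tsybakov (1996), whose pairing of band-limited kernels with Bayesian lower bounds we follow. Here analyticity has to be derived, its domain shrinks to a point at the money, and the least favorable perturbations have to be produced by actual models.

Section 2 introduces the models and the estimate. Section 3 contains the main theorems. Section 4 deals with computation and unknown correlation, and Section 5 concludes. The proofs are in the Appendix.

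**2. Method.** Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)$, where $\mathcal F_0$ need not be trivial. Let $B$ be a Brownian motion independent of $\mathcal F_T$. By a *stochastic volatility model* we mean

$$dS_t=S_t\sigma_t\Big(\rho_t\,dW_t+\sqrt{1-\rho_t^2}\,dB_t\Big),\qquad S_0=ES_T=1,\tag{2.1}$$

where $\sigma_t\ge0$ and $\rho_t\in[-1,1]$ are $(\mathcal F_t)$-progressive and $\int_0^T\sigma_t^2dt<\infty$ almost surely. The Hull–White, Heston and Bergomi models and their rough versions are examples, whenever the price is a true martingale.

Let $\mathcal S_\rho$ be the set of pricing functions of models with $|\rho_t|\le\rho$, and let $\mathcal S(\rho_0)$ be the set for models with $\rho_t\equiv\rho_0$. Both sets are convex, because a model can be chosen by a coin toss at time zero. Unless stated otherwise $0\le\rho<1$, and

$$\bar\rho=\sqrt{1-\rho^2},\qquad\kappa=\rho/\bar\rho,\qquad\theta=\arctan\bar\rho .$$

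For a distribution $G$ on $\mathbb R\times[0,\infty)$, let $c_G$ be the pricing function obtained when $\ln S_T$ has law $\int N(y-v/2,v)\,dG(y,v)$. Thus $c_G$ is a mixture of Black–Scholes prices with forward $e^y$ and total variance $v$. In place of a floor on $v$ we impose one linear inequality. Put

$$\Psi(y,v)=\int e^{\lambda y-\kappa^2\lambda(\lambda-1)v/2}\,\varpi(d\lambda),\qquad \varpi(d\lambda)=\frac{\mathbf 1\{|\lambda|\ge e\}}{2|\lambda|\ln^2|\lambda|}\,d\lambda ,\tag{2.2}$$

noting that $\varpi$ is a probability measure, and define

$$\mathcal C_\rho=\Big\{c_G:\ \int e^y\,dG=1,\ \int\Psi\,dG\le1\Big\}.\tag{2.3}$$

Averaging exponential supermartingales as in (2.2) is the method of mixtures of Robbins and Siegmund (1970); see also de la Peña, Klass and Lai (2004).

The classes $\mathcal C_\rho$ are convex and increase with $\rho$. If $|y|\le M$ and $v\ge v_0>0$, then $\Psi\le1$ as soon as $\kappa^2v_0\ge2M$. Hence Yuan's class, with its forward constraint, lies in $\mathcal C_\rho$ for some $\rho<1$.

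We observe quotes

$$Q_i=c(k_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.4}$$

where $k_i$ is the $i/n$ quantile of a continuous positive density $p$ on $[-A,A]$. Equally spaced strikes and equally spaced log strikes both qualify. Write $\mathbf c=(c(k_i))_{i\le n}$, let $|\cdot|$ be the Euclidean norm, and put $\|c\|_n^2=|\mathbf c|^2/n$.

Let $\mathbf c^*$ be the projection of $(Q_i)$ on the closure of $\{\mathbf c:c\in\mathcal C_\rho\}$. A *least squares estimate* is any measurable choice of $\hat c\in\mathcal C_\rho$ with $|\hat{\mathbf c}-\mathbf c^*|\le3n^{-1/2}$. Any fit whose residual sum of squares is within $1/n$ of the infimum qualifies. We denote its state price density by $\hat h$.

THEOREM 2.1. *We have $\mathcal S_\rho\subset\mathcal C_\rho$. Moreover, there is a least squares estimate whose mixing distribution has $O(\ln^2n)$ support points.*

**3. Theoretical properties.** We first describe the pricing functions themselves. For $0<\vartheta<\pi/2$ let

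$$\Sigma_\vartheta=\{z\in\mathbb C:\ |\operatorname{Im}z|<|\operatorname{Re}z|\tan\vartheta\}.$$

This is a double sector with its vertex at the money.

THEOREM 3.1. *For every $c\in\mathcal C_\rho$, and so for every model with $|\rho_t|\le\rho$, the law of $\ln S_T$ has a density $h$ on $\mathbb R\setminus\{0\}$. Both $c$ and $h$ extend holomorphically to $\Sigma_\theta$. For $\vartheta<\theta$ and $R<\infty$ there is a constant $C$, depending only on $\rho,\vartheta,R$, such that*

$$|z|\,|h(z)|+\frac{|c(z)-c(0)|}{|z|}\le C\ln^2\Big(e+\frac1{|z|}\Big),\qquad z\in\Sigma_\vartheta,\ |z|\le R.\tag{3.1}$$

In particular, exact prices on any interval of strikes on one side of the forward determine all prices on that side. The next theorem is the converse.

THEOREM 3.2. *Let $|\rho_0|=\rho$, $\theta<\vartheta<\pi/2$ and $1<\alpha<2$. There is an $\epsilon_0>0$ with the following property. Suppose that $U$ is holomorphic on $\Sigma_\vartheta$, real on the real axis, and satisfies*

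$$|U(z)|\le\min(|z|^\alpha,|z|^{-3}).\tag{3.2}$$

*If $\rho=0$, suppose also that $U$ is even. Then there are $c^+,c^-\in\mathcal S(\rho_0)$ with*

$$c^+(k)-c^-(k)=\epsilon_0\,e^{(k-k^2)/2}\,U(k),\qquad k\ne0.\tag{3.3}$$

Since $U$ may have a pole at any angle slightly larger than $\theta$, the sector in Theorem 3.1 cannot be widened. Also, when $\rho_0\neq0$ the function $U$ may vanish on one half of the sector only. Two models with the same correlation can therefore agree at every strike below the forward and differ above it. At zero correlation put–call symmetry rules this out [see Carr and Lee (2009)].

We now turn to estimation. The upper bounds use the first of the following conditions, and the lower bounds use the second.

(a) The $\varepsilon_i$ are uncorrelated, with mean zero and variance at most $\varsigma^2$.

(b) The $\varepsilon_i$ are independent $N(0,\varsigma^2)$.

Here $\varsigma>0$ is fixed. Define

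$$\gamma(\rho)=\frac1{6\pi\arctan\sqrt{1-\rho^2}}\quad(0<\rho<1),\qquad\gamma(0)=\frac1{3\pi^2}.$$

THEOREM 3.3. *Under Condition* (a), *every least squares estimate satisfies*

$$\sup_{c\in\mathcal C_\rho}E\|\hat c-c\|_n^2\le\{\gamma(\rho)+o(1)\}\frac{\varsigma^2\ln^2n}{n}.\tag{3.4}$$

*Under Condition* (b), *for $|\rho_0|=\rho$ and with the infimum taken over all estimates,*

$$\inf_{\check c}\sup_{c\in\mathcal S(\rho_0)}E\|\check c-c\|_n^2\ge\{\gamma(\rho)+o(1)\}\frac{\varsigma^2\ln^2n}{n}.\tag{3.5}$$

Since $\mathcal S(\rho_0)\subset\mathcal S_\rho\subset\mathcal C_\rho$, the three classes have the same asymptotic minimax risk, and least squares attains it. The rate that Yuan (2009) obtained under a floor is thus the exact rate under arbitrary stochastic volatility.

Both ends of the range of $\rho$ are singular. We have $\gamma(0+)=2\gamma(0)$, because any nonzero correlation decouples the two wings. As $\rho\to1$ the constant diverges. At $\rho=1$ every positive law with mean one is attained by a model $S_t=E\{\psi(W_T)\mid\mathcal F_t\}$, and the problem becomes convex regression, with rate $n^{-4/5}$ [Guntuboyina and Sen (2015)].

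For the state price density the point $k=0$ has to be excluded, since $\ln S_T$ may have an atom there. For $0<|k|<A$ put

$$\mathcal R_n(k)=\frac{\varsigma^2e^{-2k}}{5\pi\,n\,p(k)}\left(\frac{\ln n}{2\theta|k|\sqrt{1-(|k|/A)^{\pi/\theta}}}\right)^5 .$$

THEOREM 3.4. *Let $|\rho_0|=\rho\in(0,1)$, and let $\Omega$ be a compact interval in $(-A,A)\setminus\{0\}$. Under Condition* (a) *there is an estimate $\tilde h$, linear in the quotes, such that uniformly in $k\in\Omega$*

$$\sup_{c\in\mathcal C_\rho}E\{\tilde h(k)-h(k)\}^2\le\{1+o(1)\}\mathcal R_n(k).\tag{3.6}$$

*Under the same condition, $\sup_{c\in\mathcal C_\rho}E\sup_\Omega(\hat h-h)^2=O(\ln^7n/n)$. Under Condition* (b), *for every probability measure $\mu$ on $\Omega$,*

$$\inf_{\check h}\sup_{c\in\mathcal S(\rho_0)}E\int(\check h-h)^2d\mu\ge\{1+o(1)\}\int\mathcal R_n\,d\mu .\tag{3.7}$$

This gives both the pointwise and the integrated minimax risk. The estimate $\tilde h$ need not be positive. However, the densities of $\mathcal C_\rho$ form a convex set, so an approximate $L^2(\mu)$ projection on that set turns $\tilde h$ into a genuine mixture with the same asymptotic risk. We do not claim that the exponent $7$ for the plain least squares density is sharp.

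**4. Implementation.** On a finite grid of pairs $(y,v)$, the least squares problem is a quadratic program in the mixing proportions. Besides positivity and total mass, its only constraints are the two in (2.3). The single input is $\rho$, and any upper bound below one gives the rate $\ln^2n/n$. If the noise level is known, even this input is unnecessary.

THEOREM 4.1. *Under Condition* (b) *with $\varsigma$ known, there is a sequence of log-normal mixture estimates that does not depend on $\rho$ and satisfies* (3.4) *for every $\rho\in[0,1)$.*

**5. Conclusions.** Nearly parametric recovery of the state price density away from the money requires no floor and no regularity of the volatility. It is enough that a fixed share of the price variance comes from noise that does not affect the volatility. That share fixes the angle of analyticity, and the angle fixes the minimax constants. The results are asymptotic and concern one maturity. They do not cover jumps in the price, or local volatility factors through which $B$ feeds back into $\sigma$.

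## APPENDIX

Throughout, $C$ is a constant that depends neither on $n$ nor on the pricing function. The auxiliary parameters $\epsilon,\alpha,\vartheta$ are held fixed as $n\to\infty$ and are sent to their limits afterwards. When a subspace or an estimate depends on them, a diagonal choice gives a single sequence.

PROOF OF THEOREM 2.1. In (2.1) put

$$V=\int_0^T(1-\rho_t^2)\sigma_t^2dt,\qquad V'=\int_0^T\rho_t^2\sigma_t^2dt,\qquad Y=\int_0^T\rho_t\sigma_t\,dW_t-V'/2 .$$

Given $\mathcal F_T$, the variable $\ln S_T$ is $N(Y-V/2,V)$. Hence $c=c_G$ with $G$ the law of $(Y,V)$, and $Ee^Y=1$. The exponential supermartingale inequality gives $Ee^{\lambda Y-\lambda(\lambda-1)V'/2}\le1$ for all real $\lambda$. Since $V'\le\kappa^2V$, and $\lambda(\lambda-1)>0$ on the support of $\varpi$, we get $E\Psi(Y,V)\le1$.

The second claim uses the subspace $\mathcal L_n'$ of Lemma A.1 below, whose proof does not rely on the present theorem. By the theorem of Richter (1957), the integrals of $d$ integrable functions under a probability measure are reproduced by a probability measure with at most $d+1$ atoms. Apply it to $e^y$, to $\Psi$, and to the coordinates of the projection on $\mathcal L_n'$ of the Black–Scholes price vector. It follows that each $\mathbf c$ with $c\in\mathcal C_\rho$ is within $2n^{-1/2}$ of the price vector of a member of $\mathcal C_\rho$ with at most $\dim\mathcal L_n'+3$ atoms. Take a countable family of such members whose price vectors are dense among them, and select the first one within $3n^{-1/2}$ of $\mathbf c^*$. □

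PROOF OF THEOREM 3.1. Since $\Psi(y,0)=\infty$ for $y\ne0$, components with $v=0$ contribute only an atom at zero. Off zero the density is $h=\int_{v>0}\phi_{y,v}\,dG$, where

$$\phi_{y,v}(z)=(2\pi v)^{-1/2}\exp\{-(z-y+v/2)^2/(2v)\}.$$

We claim that for $z=a+ib\in\Sigma_\vartheta$ with $|z|\le R$,

$$|\phi_{y,v}(z)|\le C|a|^{-1}\ln^2(e+1/|a|)\,\{1+\Psi(y,v)\}.\tag{A.1}$$

Put $\lambda_0=\bar\rho^2a/v$. If $|\lambda_0|<e$, then $v>\bar\rho^2|a|/e$, and so $|\phi_{y,v}(z)|\le(2\pi v)^{-1/2}e^{b^2/(2v)}\le C|a|^{-1/2}$. This gives (A.1).

Now let $|\lambda_0|\ge e$. Apply the inequality $-x^2/(2v)\le-\lambda x+\lambda^2v/2$ with $x=a-y+v/2$, and use $1+\kappa^2=\bar\rho^{-2}$. For every real $\lambda$ this yields

$$|\phi_{y,v}(z)|\le\frac{e^{\lambda y-\kappa^2\lambda(\lambda-1)v/2}}{\sqrt{2\pi v}}\exp\Big\{\frac{b^2}{2v}-\lambda a+\frac{\lambda(\lambda-1)v}{2\bar\rho^2}\Big\}.$$

Choose $\delta\in(0,1)$ so that $2\eta=\bar\rho^2(1-\delta^2)-\tan^2\vartheta$ is positive. For $\lambda=(1+u)\lambda_0$ with $0\le u\le\delta$, the expression in braces is

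$$\frac{b^2-\bar\rho^2(1-u^2)a^2}{2v}-\frac{(1+u)a}2\le R-\frac{\eta a^2}{v}.$$

These values of $\lambda$ have $\varpi$-measure at least $\ln(1+\delta)/\{2\ln^2(2|\lambda_0|)\}$. Averaging over them, and writing $w=a^2/v$, we obtain

$$|\phi_{y,v}(z)|\le C|a|^{-1}\sqrt w\,e^{-\eta w}\{\ln(e+2w)+\ln(e+1/|a|)\}^2\,\Psi(y,v).$$

Taking the supremum over $w$ proves (A.1).

By (A.1) and dominated convergence, $h$ is holomorphic on $\Sigma_\theta$ and obeys (3.1). On each half-line $c'(k)=-e^k\bar F(k)$, where $\bar F(k)=\mathbb P(\ln S_T>k)\in[0,1]$ and $\bar F'=-h$. Each half of the sector is simply connected, so $\bar F$ and $c$ extend to it. Integrating along the circular arc from $\pm|z|$ to $z$ gives $|\bar F(z)|\le C\ln^2(e+1/|z|)$. A second integration gives $|c(z)-c(\pm|z|)|\le C|z|\ln^2(e+1/|z|)$. Finally, $|c(\pm|z|)-c(0)|\le e^R|z|$. □

PROOF OF THEOREM 3.2. By Brownian scaling we may take $T=2$.

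*Step 1: a pair of models.* At time zero draw a triple $(\tau,\xi,\zeta)$ from a probability law $m$ on $(0,1]\times\mathbb R\times\{\zeta\in\mathbb C:|\zeta|\le1\}$. Independently draw a standard exponential variable $\mathsf E$ and a uniform variable. Let $\sigma_t^2=\tau$ on $[0,1]$, and put

$$X=\ln S_1,\qquad H=\operatorname{Re}\big[\zeta\exp\{i\xi(\sqrt\tau\,W_1-\rho_0\tau/2)\}\big]\in[-1,1].$$

In the model labeled $\pm$, use the uniform variable to set $\sigma_t^2=\mathsf E$ on $(1,2]$ with probability $(1\pm H)/2$, and $\sigma_t=0$ there otherwise. Given $\mathcal F_0$ the volatility is bounded, so $ES_2=1$ and $c^\pm\in\mathcal S(\rho_0)$.

A Black–Scholes log return with variance $\mathsf E$ has density $\frac23e^{-x/2-3|x|/2}$. Integration shows that adding such a return to $X=x$ raises the value of the call by $\frac13e^{(k+x)/2-3|k-x|/2}$.

Given the triple and $X=x$, the variable $\sqrt\tau W_1-\rho_0\tau/2$ is $N(\rho_0x,\bar\rho^2\tau)$. Therefore $E(H;X\in dx)=e^{-x/2}\nu(x)\,dx$, where

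$$\nu=\operatorname{Re}\int\zeta\,\Gamma_{\tau,\xi}\,dm,\qquad\Gamma_{\tau,\xi}(x)=\frac1{\sqrt{2\pi\tau}}\exp\Big\{-\frac\tau8-\frac{x^2}{2\tau}+i\xi\rho_0x-\frac{\xi^2\bar\rho^2\tau}2\Big\}.$$

It follows that

$$c^+(k)-c^-(k)=e^{k/2}\int\tfrac13e^{-3|k-x|/2}\,\nu(x)\,dx .$$

The kernel here is the Green function of $9/4-d^2/dx^2$. With $U(0)=0$, the function $e^{-x^2/2}U(x)$ is $C^1$ and has an absolutely continuous derivative, by Cauchy's estimates and $\alpha>1$. So (3.3) holds if, for $x\neq0$,

$$\nu(x)=\epsilon_0e^{-x^2/2}F(x),\qquad F(z)=(13/4-z^2)U(z)+2zU'(z)-U''(z).$$

It thus suffices to write $e^{-x^2/2}F(x)$ as an integral of the functions $\Gamma_{\tau,\xi}$ against a complex measure whose total variation is at most a constant $1/\epsilon_0$ not depending on $U$. The phase of that measure supplies $\zeta$, and any unused probability is put on $\zeta=0$. Such an integral converges absolutely for $x\neq0$, since $|\Gamma_{\tau,\xi}(x)|\le1/|x|$.

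*Step 2: Cauchy's formula.* Fix $\vartheta'\in(\theta,\vartheta)$. On the closure of $\Sigma_{\vartheta'}$, apart from the vertex, Cauchy's estimates give $|F(z)|\le C\min(|z|^{\alpha-2},|z|^{-1})$. Hence, for real $x\ne0$,

$$F(x)=\frac1{2\pi i}\int_{\partial\Sigma_{\vartheta'}}\frac{F(z)}{z-x}\,dz,\tag{A.2}$$

where the boundaries of both halves are positively oriented.

*Step 3: the Cauchy kernel.* Suppose first that $\rho>0$, so that $\Lambda=1+2\kappa^2>1$. For $z=a+ib\neq0$ on the contour, put

$$z_j=(-1)^j(a+i\Lambda^jb),\qquad b_j=\operatorname{Im}z_j,$$

$$q_j(x)=(x-z_j)(x-z_{j+1})=x^2+2i\kappa^2b_jx+z_jz_{j+1}.$$

We have $\operatorname{Re}(z_jz_{j+1})=\Lambda b_j^2-a^2$. Since $\tan\vartheta'>\bar\rho$, there is an $\eta>0$, independent of $z$ and $j$, such that

$$\Lambda b_j^2-a^2-\kappa^2b_j^2=b_j^2/\bar\rho^2-a^2\ge2\eta|z_j|^2.\tag{A.3}$$

In particular $\operatorname{Re}q_j(x)>0$ for real $x$. Because $|z_j|\to\infty$,

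$$\frac1{z-x}=\sum_{j\ge0}\Big(\frac1{z_j-x}-\frac1{z_{j+1}-x}\Big)=\sum_{j\ge0}\frac{z_{j+1}-z_j}2\int_0^\infty e^{-rq_j(x)/2}\,dr.\tag{A.4}$$

Take $\tau=1/(1+r)$ and $\xi=-r\rho_0b_j/\bar\rho^2$. Comparing the coefficients of $x^2$ and $x$ shows that $e^{-x^2/2}e^{-rq_j(x)/2}=w\,\Gamma_{\tau,\xi}(x)$, with $w$ independent of $x$. Since $\xi^2\bar\rho^2\tau\le r\kappa^2b_j^2$, inequality (A.3) gives

$$|w|\le3(1+r)^{-1/2}e^{-\eta r|z_j|^2}.$$

The integral of this bound over $r$ is at most $C\min(|z_j|^{-1},|z_j|^{-2})$. Moreover $|z_{j+1}-z_j|\le C|z_j|$ and $|z_j|\asymp\Lambda^j|z|$. Substituting (A.4) into (A.2) therefore gives the required representation, with total variation at most

$$C\int|F(z)|\sum_{j\ge0}\min\Big(1,\frac1{\Lambda^j|z|}\Big)|dz|\le C\int_0^\infty\min(u^{\alpha-2},u^{-1})\frac{\ln(e+1/u)}{1+u}\,du<\infty .$$

If $\rho=0$, then $F$ is even. Formula (A.2) becomes an integral over the boundary of the right half alone, with kernel $(z-x)^{-1}-(-z-x)^{-1}$. This is the term $j=0$ of (A.4) with $\Lambda=1$, and the same estimate applies to that single term. □

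The upper bounds use the change of variable

$$\chi(s)=A\{\cosh(\pi s/(2\theta))\}^{-2\theta/\pi},\qquad|\operatorname{Im}s|<\theta .\tag{A.5}$$

It is even and maps $[0,\infty)$ decreasingly onto $(0,A]$. At $k=\chi(s)$ we have $|\chi'(s)|=k\{1-(k/A)^{\pi/\theta}\}^{1/2}$.

For $|y|<\pi/2$ one has $|\arg\cosh(x+iy)|\le|y|$ and $\frac12e^{|x|}\cos y\le|\cosh(x+iy)|\le e^{|x|}$. Hence $|\arg\chi(s)|\le|\operatorname{Im}s|$, and $|\chi(s)|\asymp e^{-|\operatorname{Re}s|}$ on every narrower strip. By Theorem 3.1, for $\vartheta<\theta$, $\alpha<1$ and all $c\in\mathcal C_\rho$,

$$|c(\pm\chi(s))-c(0)|\le Ce^{-\alpha|\operatorname{Re}s|},\qquad|\operatorname{Im}s|\le\vartheta.\tag{A.6}$$

LEMMA A.1. *There are subspaces $\mathcal L_n\subset\mathcal L_n'$ of $\mathbb R^n$, with $\dim\mathcal L_n\le\{\gamma(\rho)+o(1)\}\ln^2n$ and $\dim\mathcal L_n'=O(\ln^2n)$, such that for large $n$ and all $c\in\mathcal C_\rho$,*

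$$\operatorname{dist}(\mathbf c,\mathcal L_n)\le1,\qquad\operatorname{dist}(\mathbf c,\mathcal L_n')\le n^{-1/2}.$$

PROOF. We use sinc interpolation with a Gaussian multiplier [Schmeisser and Stenger (2007)]. The density of the nodes decreases linearly, a standard device near a singularity [see Sugihara (2003); Darrow (2026)].

Fix $\vartheta<\theta$ and $\alpha\in(1/2,1)$. Put $\beta=\alpha+1/2$ and $f(s)=c(\pm\chi(s))-c(0)$. For large $L$ let $\ell=L^{3/4}$, and consider the blocks $J=[t,t+\ell)$ with $t=0,\ell,2\ell,\dots$ and $t<L/\beta$. For each block set $\omega=(L-\beta t+1)/\vartheta$.

Enclose $J$ in a rectangle whose horizontal sides lie on $\operatorname{Im}s=\pm\vartheta$. Let its vertical sides pass through zeros of $\cos\omega s$, at distances between $2\sqrt L$ and $2\sqrt L+\pi\vartheta$ from $J$. Let $s_j$ be the multiples of $\pi/\omega$ inside the rectangle, and put

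$$\psi_j(s)=\frac{\sin\omega(s-s_j)}{\omega(s-s_j)}\,e^{-(s-s_j)^2}.\tag{A.7}$$

For $x\in J$ the residue theorem gives

$$f(x)-\sum_jf(s_j)\psi_j(x)=\frac{\sin\omega x}{2\pi i}\oint\frac{f(s)\,e^{-(s-x)^2}}{(s-x)\sin\omega s}\,ds .$$

On the contour $|f|\le Ce^{-\alpha t+2\sqrt L}$, by (A.6). On the horizontal sides $|\sin\omega s|\ge e^{L-\beta t}$. On the vertical sides $|\sin\omega s|\ge1$ and the Gaussian factor is at most $Ce^{-4L}$. So the error on $J$ is at most $Ce^{-L+t/2+2\sqrt L}$. Beyond the last block we approximate $f$ by zero, with error at most $Ce^{-\alpha L/\beta}$.

At most $C(ne^{-t}+1)$ design points satisfy $|k_i|\le\chi(t)$. The sum of the squared errors over the design is therefore at most

$$e^{o(L)}\big(ne^{-2L}+e^{-L}\big).\tag{A.8}$$

The number of nodes for one wing is

$$\{1+o(1)\}\int_0^{L/\beta}\frac{L-\beta t}{\pi\vartheta}\,dt=\{1+o(1)\}\frac{L^2}{2\pi\beta\vartheta}.\tag{A.9}$$

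For $\rho>0$ take the span of the constants and of the functions $\psi_j\mathbf 1_J$ for both wings, evaluated at the design. For $\rho=0$ we have $\Psi=\infty$ unless $y=0$. The Black–Scholes formula then gives $c(-k)=1-e^{-k}+e^{-k}c(k)$, so the functions for one wing, extended by this rule, suffice together with two more.

With $L=(1/2+\epsilon)\ln n$, the bound (A.8) tends to zero. Letting $\epsilon\downarrow0$, $\alpha\uparrow1$ and $\vartheta\uparrow\theta$ turns (A.9) into $\ln^2n/(12\pi\theta)$ per wing, which gives $\mathcal L_n$. To get $\mathcal L_n'$, add the space constructed with $L=2\ln n$ and fixed $\alpha,\vartheta$. □

Both lower bounds rest on the following observation. Suppose that $U_1,\dots,U_D$ satisfy the hypotheses of Theorem 3.2 after multiplication by $2D/\epsilon_0$, and let $c_j^\pm$ be the resulting pairs. Average the functions $\frac{1+x_j}2c_j^++\frac{1-x_j}2c_j^-$ over $j$. By convexity, there is a fixed $c_\circ$ such that

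$$c_\circ(k)+e^{(k-k^2)/2}\sum_jx_jU_j(k)\in\mathcal S(\rho_0)\qquad\text{for all }x\in[-1,1]^D.\tag{A.10}$$

Write the corresponding price vector as $\mathbf c_\circ+\mathbf Mx$, and give $x$ the prior density $\prod_j\cos^2(\pi x_j/2)$. Under Condition (b), the van Trees inequality [Gill and Levit (1995)] states that for any $d\in\mathbb R^D$ and $b\neq0$, every estimate of $d^\top x$ has Bayes squared error at least

$$\frac{(b^\top d)^2}{\varsigma^{-2}|\mathbf Mb|^2+\pi^2|b|^2}.\tag{A.11}$$

PROOF OF THEOREM 3.3. *Upper bound.* Let $\Delta=\mathbf c^*-\mathbf c$, and let $\Pi$ and $\Pi'$ be the projections on $\mathcal L_n$ and $\mathcal L_n'$. Since $\mathbf c^*$ is a projection on a convex set containing $\mathbf c$, we have $|\Delta|^2\le\langle\varepsilon,\Delta\rangle$. Split $\Delta$ according to $\Pi$, $\Pi'-\Pi$ and $I-\Pi'$. Lemma A.1 gives

$$|\Delta|^2\le|\Pi\varepsilon|\,|\Delta|+2|\Pi'\varepsilon|+2n^{-1/2}|\varepsilon|.$$

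Hence $|\Delta|^2\le|\Pi\varepsilon|^2+4|\Pi'\varepsilon|+4n^{-1/2}|\varepsilon|$. By Condition (a), $E|\Delta|^2\le\varsigma^2\dim\mathcal L_n+O(\ln n)$, and (3.4) follows.

*Lower bound.* Fix $\vartheta\in(\theta,\pi/2)$, $\alpha\in(1,2)$ and $\epsilon\in(0,1/4)$. Put $\beta=\alpha+1/2$, $L=(1/2-2\epsilon)\ln n$ and $\ell=L^{3/4}$. For $t=\ell,2\ell,\dots$ with $t+\ell\le L/\beta$, let $\omega=(L-\beta t)/\vartheta$. Take as nodes $s_j$ the multiples of $\pi/\omega$ in the block $[t,t+\ell-L^{2/3}]$. Their total number is again given by (A.9).

With $\psi_j$ as in (A.7), define

$$U_j(z)=a_j\psi_j(-\ln z),\qquad a_j=n^{\epsilon-1/2}e^{t/2},$$

on the right half of $\Sigma_\vartheta$, and $U_j=0$ on the left half. Since $|\sin w/w|\le e^{|\operatorname{Im}w|}$, for $z=e^{-s}$ we have

$$|U_j(z)|\le Cn^{-\epsilon}e^{-\alpha t-(\operatorname{Re}s-s_j)^2}\le Cn^{-\epsilon}e^{\alpha\ell}\min(|z|^\alpha,|z|^{-3}).$$

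If $\rho>0$, adjoin the mirror images $U_j(-z)$. If $\rho=0$, replace $U_j(z)$ by $U_j(z)+U_j(-z)$. In either case the number of functions is $D=O(L^2)$, and $e^{\alpha\ell}=n^{o(1)}$. So (A.10) applies for large $n$.

We next show that

$$|\mathbf Mx|^2\ge n^\epsilon|x|^2\qquad\text{for all }x\in\mathbb R^D.\tag{A.12}$$

Choose $j$ with $|x_j|$ maximal. We treat an index on the right wing; the left wing is the same. Let $s$ be real with $|s-s_j|\le L^{-4}$.

For a node $s_l$ in the same block, $\psi_l(s_j)=\delta_{lj}$ and $|\psi_l'|\le CL$, so $|\psi_l(s)-\delta_{lj}|\le CL^{-3}$. For a node in another block, $a_l/a_j\le e^L$ and $|\psi_l(s)|\le\exp\{-(L^{2/3}-1)^2\}$. As there are $O(L^2)$ nodes, it follows for large $n$ that

$$\Big|\sum_lx_lU_l(e^{-s})\Big|\ge a_j|x_j|/2.$$

Because $s_j\le\frac13\ln n$, at least $C^{-1}ne^{-s_j}L^{-4}$ design points have the form $e^{-s}$ with such an $s$. Thus $|\mathbf Mx|^2\ge C^{-1}n^{2\epsilon}e^{-\ell}L^{-4}x_j^2$, which implies (A.12).

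For a unit vector $\mathbf e$ in the range of $\mathbf M$, apply (A.11) with $d=\mathbf M^\top\mathbf e$ and with $b$ defined by $\mathbf Mb=\mathbf e$. By (A.12), the Bayes error for $\mathbf e^\top\mathbf c$ is at least $(\varsigma^{-2}+\pi^2n^{-\epsilon})^{-1}$. Summing over an orthonormal basis of the range shows that the Bayes value of $E|\check{\mathbf c}-\mathbf c|^2$ is at least $\{1+o(1)\}\varsigma^2D$. As $\epsilon\downarrow0$, $\alpha\downarrow1$ and $\vartheta\downarrow\theta$, the limit of $D/\ln^2n$ tends to $\gamma(\rho)$. □

PROOF OF THEOREM 3.4. We take $\Omega\subset(0,A)$; for the other wing use $-\chi$ and mirror images. Write $k=\chi(s_0)$ with $s_0>0$. All estimates below are uniform in $k\in\Omega$.

*Upper bounds.* Fix $\vartheta<\theta$, and put $N=\ln n/(2\vartheta)$. Let $\varrho$ be a smooth probability density supported in $(1,1+\epsilon)$, and define

$$\mathsf K(x)=\int\frac{\sin ux}{\pi x}\varrho(u)\,du,\qquad\mathsf K_N(x)=N\mathsf K(Nx)e^{-x^2}.$$

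Then $\mathsf K$ is a Schwartz function. Its Fourier transform takes values in $[0,1]$ and vanishes outside $[-1-\epsilon,1+\epsilon]$, so $\int(\mathsf K'')^2\le(1+\epsilon)^5/(5\pi)$.

If $g$ is holomorphic and bounded on $|\operatorname{Im}s|\le\vartheta$, then

$$\Big|\int g(s_0-x)e^{-x^2}\frac{\sin\omega x}{\pi x}dx-g(s_0)\Big|\le Ce^{-\omega\vartheta}\sup|g| .$$

To see this, move the line of integration to $\operatorname{Im}x=-\vartheta$ and split the sine into two exponentials. Then move the term containing $e^{i\omega x}$ across the pole to $\operatorname{Im}x=\vartheta$. By (A.6) and Cauchy's estimates, the bound applies to the even function $f=c\circ\chi$ and to its derivatives. Hence $(f*\mathsf K_N)^{(j)}-f^{(j)}=O(n^{-1/2})$ for $j\le2$.

For $k_i>0$ let $E_i$ be the set of $s\ge0$ for which $k_i$ is the positive design point nearest to $\chi(s)$. Define

$$\tilde c(\chi(s_0))=\sum_{k_i>0}Q_i\int_{E_i}\{\mathsf K_N(s_0-s)+\mathsf K_N(s_0+s)\}\,ds ,$$

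and obtain $\tilde h(k)=\sum_iw_i(k)Q_i$ from $\tilde c$ by (1.2). Replacing $f(s)$ by $c(k_i)$ on $E_i$ changes the first two derivatives of the convolution by $O(N^2/n)$. Therefore

$$\sum_iw_i(k)c(k_i)-h(k)=O(n^{-1/2})\qquad\text{uniformly over }\mathcal C_\rho.\tag{A.13}$$

We now bound the variance. We have $w_i(k)=\int_{E_i}\mathsf W$, where $\mathsf W(s)$ is the sum of the values at $s_0-s$ and $s_0+s$ of

$$e^{-k}\chi'(s_0)^{-2}\,\mathsf K_N''+O(1)\,\mathsf K_N'.$$

Consequently

$$\int_0^\infty\mathsf W^2\le\{1+o(1)\}\frac{e^{-2k}(1+\epsilon)^5N^5}{5\pi\chi'(s_0)^4}.$$

Fix a small $\delta>0$. The cells $E_i$ that meet $[s_0-\delta,s_0+\delta]$ have length at most $\{1+\eta_\delta+o(1)\}/\{np(k)|\chi'(s_0)|\}$, where $\eta_\delta\to0$ as $\delta\to0$. For these cells we use $w_i^2\le|E_i|\int_{E_i}\mathsf W^2$.

On the other cells the rapid decay of $\mathsf K$ gives $|\mathsf W(s)|\le C_\delta e^{-s^2/2}$. By the formula for $\chi'$,

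$$|w_i|\le C_\delta\int_{\chi(E_i)}(A-u)^{-1/2}du\le C_\delta(nl)^{-1/2}$$

when $E_i$ is the $l$th cell counted from $A$. These cells contribute $O(\ln n/n)$ to $\sum w_i^2$. Letting $\delta\to0$, we conclude that

$$\sum_iw_i(k)^2\le\{1+o(1)\}\frac{e^{-2k}(1+\epsilon)^5N^5}{5\pi np(k)|\chi'(s_0)|^5}.\tag{A.14}$$

Together with (A.13), this gives (3.6) as $\epsilon\downarrow0$ and $\vartheta\uparrow\theta$.

Applying (A.13) to both $\hat c$ and $c$, and then (A.14) and the Cauchy–Schwarz inequality, gives

$$\sup_\Omega(\hat h-h)^2\le C(\ln^5n)\|\hat c-c\|_n^2+C/n.$$

The claim about $\hat h$ now follows from (3.4).

*Lower bound.* Fix $\vartheta\in(\theta,\pi/2)$, and from now on define $\chi$ by (A.5) with $\vartheta$ in place of $\theta$. It maps the strip $|\operatorname{Im}s|<\vartheta$ onto the right half of $\Sigma_\vartheta$ and identifies only $s$ with $-s$. So an even holomorphic function of $s$ is a holomorphic function of $\chi(s)$.

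Fix $P>\max\chi^{-1}(\Omega)$. Put $N=(1-\epsilon)\ln n/(2\vartheta)$ and $a=n^{\epsilon/4-1/2}$. For $\xi_j=\pi j/P\in(0,N]$ define

$$U_j(\chi(s))=a\,\{1+\chi(s)\}^{-3}e^{-s^2}\cos\xi_js ,$$

with $U_j=0$ on the left half. Since $|\chi(s)|\ge Ae^{-|\operatorname{Re}s|}$, we have $|U_j(z)|\le Cn^{-\epsilon/4}\min(|z|^{3/2},|z|^{-3})$. Hence (A.10) applies for large $n$. In this family $h(k)$ equals a constant plus $d^\top x$, for a vector $d$ determined by (1.2).

Take $b_j=\xi_j^2\cos\xi_js_0$ and $g(s)=\sum_jb_j\cos\xi_js$. Summation by parts gives

$$-g''(s_0)=|b|^2\sim\frac{PN^5}{10\pi}.$$

It also gives $g(s)=O(N^2)$ on $[0,P]$ outside any fixed neighborhood of $s_0$. Everywhere $g=O(N^3)$ and $g'=O(N^4)$. By orthogonality, the integral of $g^2$ over each interval $[lP,(l+1)P]$ equals $P|b|^2/2$. On $[0,P]$ this mass therefore concentrates at $s_0$.

At the log strike $\chi(s)$, the price perturbation in the direction $b$ is $a\,\mathsf m(s)g(s)$, where

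$$\mathsf m=e^{(\chi-\chi^2)/2}(1+\chi)^{-3}e^{-s^2}.$$

By (1.2),

$$b^\top d\sim-a\,e^{-k}\,\mathsf m(s_0)\,|b|^2/\chi'(s_0)^2 .$$

A sum over the design differs from $n$ times the integral against $p$ by at most the total variation of the summand. For the squared perturbation that variation is $O(a^2N^7)$. Hence

$$|\mathbf Mb|^2\le na^2\,\frac{P|b|^2}2\,\big\{\mathsf m(s_0)^2p(k)|\chi'(s_0)|+\eta_P+o(1)\big\},$$

where

$$\eta_P=\sum_{l\ge1}\ \sup_{[lP,(l+1)P]}\mathsf m^2\,(p\circ\chi)\,|\chi'|$$

tends to zero as $P\to\infty$. Since $na^2\to\infty$, the term $\pi^2|b|^2$ in (A.11) is negligible. So the Bayes error for $h(k)$ is at least

$$\{1-O(\eta_P)+o(1)\}\frac{\varsigma^2e^{-2k}N^5}{5\pi np(k)|\chi'(s_0)|^5}.$$

The prior does not depend on $k$, so this bound may be integrated against $\mu$. Letting $P\to\infty$, $\epsilon\downarrow0$ and $\vartheta\downarrow\theta$ gives (3.7). □

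PROOF OF THEOREM 4.1. Leung and Barron (2006) prove the following under Condition (b) with $\varsigma$ known. Given $M$ subspaces $\mathcal V_1,\dots,\mathcal V_M$ of $\mathbb R^n$, an exponentially weighted average $\bar{\mathbf c}$ of the projections of the data on them satisfies

$$E|\bar{\mathbf c}-\mathbf c|^2\le\min_j\{\operatorname{dist}^2(\mathbf c,\mathcal V_j)+\varsigma^2\dim\mathcal V_j\}+4\varsigma^2\ln M .$$

Enumerate the rationals in $[0,1)$, and apply this to the spaces $\mathcal L_n$ of Lemma A.1 belonging to the first $n$ of them. For every rational $\rho'\in[\rho,1)$, the right side is at most $\{\gamma(\rho')+o(1)\}\varsigma^2\ln^2n$ uniformly on $\mathcal C_\rho$. Since $\gamma$ is continuous on $(0,1)$ and zero is rational, $\gamma(\rho')$ may be replaced by $\gamma(\rho)$.

Finally, compute a least squares estimate over $\mathcal C_{1-1/n}$ with $\bar{\mathbf c}$ in place of the quotes. For large $n$ this convex class contains $\mathcal C_\rho$, so the step increases the distance to $\mathbf c$ by at most $3n^{-1/2}$. □
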